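# On the size of linear formulations of the $p$-median problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Baïou and Barahona characterized the graphs whose $p$-median polytope is given by the natural linear relaxation, in the model where each node that is not a center is assigned to an adjacent center. We ask how far this class can be enlarged if any linear formulation of linear size is accepted, with arbitrary extra variables. A class of undirected graphs closed under topological minors admits such formulations, for all $p$, if and only if it excludes a comb and a star forest. For suitable $p$, star forests on $n$ nodes can require $\Omega(n\log n)$ inequalities, and combs require $\Omega(n^2)$. Hence dynamic programming gives formulations of optimal worst-case order on trees. For directed graphs, exactly one of the five configurations forbidden by Baïou and Barahona can be readmitted without losing linear size.

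*Keywords:* $p$-median problem; Extended formulation; Topological minor

## 1. Introduction

The $p$-median problem is a basic model of location theory. An instance consists of a simple directed graph $D=(V,A)$, with costs on its nodes and arcs. One opens exactly $p$ nodes, called *centers*, and assigns every other node to a center along one arc, at minimum total cost. The problem is NP-hard, but on trees it can be solved by dynamic programming, see [16]. Its natural relaxation, which goes back to ReVelle and Swain [20], has the constraints

$$\sum_{v\in V}y(v)=p, \tag{1}$$

$$y(u)+\sum_{v:(u,v)\in A}x(u,v)=1\qquad\forall u\in V, \tag{2}$$

$$0\le x(u,v)\le y(v)\qquad\forall (u,v)\in A, \tag{3}$$

$$y(v)\ge 0\qquad\forall v\in V. \tag{4}$$

We write $pMP(D)$ for the convex hull of the 0–1 solutions of this system.

After earlier work on $Y$-free graphs [3,22], Baïou and Barahona [4] determined when (1)–(4) describes $pMP(D)$. Their answer involves four small graphs. The graph $H_1$ has five nodes and the arcs $(u,t),(u',t),(t,w),(w,z)$. The graph $H_2$ has five nodes and the arcs $(u,t),(u',t),(u'',t),(t,w)$. Identifying $z$ with $u$ in $H_1$ gives $H_3$, and identifying $w$ with $u$ in $H_2$ gives $H_4$.

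For a cycle $C$, not necessarily directed, let $\dot C$ (resp. $\hat C$) consist of the nodes that are the tail (resp. head) of both their arcs in $C$. The cycle is *$g$-odd* if $|V(C)\setminus\dot C|$ is odd. It is a *$Y$-cycle* if each node of $\hat C$ has an out-neighbor outside $\dot C$. In particular, a directed cycle is a $g$-odd $Y$-cycle exactly when its length is odd. By [4, Theorem 2], the system (1)–(4) describes $pMP(D)$ for all $p$ if and only if

- **(C1)** none of $H_1,H_2,H_3,H_4$ is a subgraph of $D$, and
- **(C2)** every $g$-odd $Y$-cycle contains an endnode of every arc.

For an undirected graph $G$, let $\vec G$ be obtained by replacing each edge with two opposite arcs. If $G$ is connected, then $\vec G$ satisfies these conditions only when $G$ is a path or a cycle [4, Corollary 79]. Related work adds odd cycle inequalities [5], treats a prize-collecting variant [6], or studies trees in a model with assignments along paths [11].

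These results concern specific systems of inequalities. They leave open whether some other system, equally small up to a constant factor, could cover many more graphs, for instance all trees. Without equation (1), this is possible for all graphs of bounded treewidth [17]. With it, dynamic programming in the manner of [18] gives $O(n^2)$ inequalities for $n$ nodes. One extra equation can make a polytope exponentially harder to describe [15], but that result, like the lower bounds of [12], uses graphs of growing treewidth. We know of no earlier superlinear lower bound for formulations of $pMP$ with extra variables on graphs of bounded treewidth.

**Our main contributions.** An *extended formulation* of a polytope $P$ is a linear system whose solution set is mapped onto $P$ by an affine map. Its *size* is its number of inequalities, and the *extension complexity* $\mathrm{xc}(P)$ is the least possible size. We put $\mathrm{xc}(\emptyset)=0$ and

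$$\mu(D)=\max_p\ \mathrm{xc}(pMP(D)),\qquad \mu(G)=\mu(\vec G).$$

Thus (C1) and (C2) imply $\mu(D)\le |V|+2|A|$.

**Definition 1.** The *comb* $B_k$ consists of a path $v_1,\dots,v_k$ and pendent edges $v_1w_1,\dots,v_kw_k$. The *star forest* $S_k$ consists of $k$ disjoint stars with $k$ leaves each.

A graph $H$ is a *topological minor* of $G$ if $G$ contains a subdivision of $H$. Every minor-closed class is closed under topological minors. Our main result is the following.

**Theorem 2.** *Let $\mathcal G$ be a class of undirected graphs closed under topological minors. Then $\mu(G)=O(|V(G)|)$ for $G\in\mathcal G$ if and only if*

- **(L1)** *some comb $B_k$ is not in $\mathcal G$, and*
- **(L2)** *some star forest $S_k$ is not in $\mathcal G$.*

*Moreover, with $n$ denoting the number of nodes, $\mu(B_k)=\Theta(n^2)$ and $\mu(S_k)=\Omega(n\log n)$.*

So attaching a pendent edge to each node of a path raises the size of the best formulation from linear to quadratic. The lower bounds use no complexity assumption and allow arbitrary real coefficients. We also determine the role of each configuration forbidden in [4].

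**Theorem 3.** *Consider the class of directed graphs obtained by lifting one of the five exclusions in (C1) and (C2) and keeping the other four.*

1. *If $H_1$, $H_2$ or $H_4$ is allowed, then for infinitely many $n$ the class contains an $n$-node graph $D$ whose underlying graph is a tree and with $\mu(D)=\Theta(n^2)$.*
2. *If (C2) is dropped, then for infinitely many $n$ the class contains an $n$-node graph $D$ with $\mu(D)=2^{\Omega(\sqrt n)}$.*
3. *If $H_3$ is allowed, then $\mu(D)=O(|V|+|A|)$ throughout the class.*

**Sketch of the proof.** Under (L1) and (L2), we fix which nodes of a bounded set are centers. Two solutions then differ by independent exchanges, each changing the number of centers by a bounded amount. As a result it is enough to count centers modulo a constant and then impose (1).

For combs, we find a face that encodes the solutions of $t_1+t_2+t_3=m$. The key Lemma 12 says that this face, of dimension $O(m)$, needs $\Omega(m^2)$ inequalities. To prove it we build a random valid inequality in two stages, and show that each inequality of a formulation accounts, on average, for only a constant number of certain marked extreme points. For star forests we count faces. $\square$

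Encoding a convolution in three branches of a tree is an idea from the conditional running-time bounds for tree sparsity [2], see also [10]. The proof of Lemma 12 uses the fractional form of Yannakakis' rectangle covering bound [23], recently applied to spanning trees in [19]. Its building blocks are randomized versions of Gomory's fractional inequalities [14]. Counting faces is the method of Goemans [13].

Section 2 collects the tools. Section 3 gives the formulations of linear size. Combs and star forests are treated in Sections 4 and 5, and Section 6 deduces Theorem 2. Theorem 3 is proved in Section 7. Section 8 gives an application to classes with one excluded graph.

## 2. Preliminaries

Two distinct arcs are *in conflict* if they have the same tail, or if the head of one is the tail of the other. An *assignment* is a set $F\subseteq A$ with no two arcs in conflict, and $\chi^F$ is its incidence vector. This is the stable set viewpoint of [1]. Let

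$$M_q(D)=\mathrm{conv}\{\chi^F: F\text{ is an assignment},\ |F|=q\}.$$

Eliminating $y$ by (2) shows that $pMP(D)$ is affinely isomorphic to $M_{|V|-p}(D)$. If $a$ and $a'$ are in conflict, then $x(a)+x(a')\le1$ is valid for $M_q(D)$, so the corresponding equation defines a face.

**Observation 4.** Taking a face or an affine image does not increase extension complexity. If $D'$ is a subgraph of $D$, then $M_q(D')$ is a face of $M_q(D)$. Hence $\mu(D')\le\mu(D)$.

We use the theorem of Balas [7] in the following form: for polytopes $P_1,\dots,P_h$,

$$\mathrm{xc}\big(\mathrm{conv}(P_1\cup\dots\cup P_h)\big)\le\sum_{i=1}^h(\mathrm{xc}(P_i)+1). \tag{5}$$

The next two lemmas are standard, see [13,23] and [17,18] respectively. We prove the versions that we need.

**Lemma 5.** *Let $P$ be a nonempty polytope with $\mathrm{xc}(P)=r$.*

*(a) $P$ has at most $2^r$ nonempty faces.*

*(b) There are sets $R_0,\dots,R_r$ of extreme points of $P$ with the following property. If an affine function $\sigma$ is nonnegative on $P$ and positive at an extreme point $t$, then there is an index $l$ with $t\in R_l$ and $\sigma>0$ on all of $R_l$.*

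**Proof.** Let $\tilde P$ be the solution set of a formulation of size $r$. The preimage of a nonempty face of $P$ is a face of $\tilde P$, so it is obtained by turning a subset of the $r$ inequalities into equations. This gives (a).

For (b), fix a preimage $\tilde t\in\tilde P$ of each extreme point $t$. Let $R_0$ contain all extreme points. For $l\ge1$, let $R_l$ contain those $t$ for which the $l$th inequality is strict at $\tilde t$. If $\sigma$ has no zero in $P$, take $l=0$. Otherwise let $I$ be a set of inequalities defining the preimage of the face $\sigma=0$. If $\sigma(t)>0$, some $l\in I$ is strict at $\tilde t$. The set $R_l$ contains $t$ and no zero of $\sigma$. $\square$

**Lemma 6.** *Let $G$ have $n$ nodes and treewidth at most $\omega$, and let $q$ and $L\ge1$ be integers. For a constant $c(\omega)$ depending only on $\omega$:*

*(a) the convex hull of the assignments $F$ of $\vec G$ with $|F|\equiv q\pmod L$ has extension complexity at most $c(\omega)L^2n$;*

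*(b) $\mu(G)\le c(\omega)n^2$.*

**Proof.** Take a rooted tree decomposition of width at most $\omega$ with $O(n)$ bags, each having at most two children. Attach each arc to one bag containing its endnodes. Besides binary variables $x$ and $y$, give each bag $\tau$ a residue $\rho_\tau$ modulo $L$, and a binary variable $d_\tau(v)$ for each $v\in\tau$. Call an arc $a$ chosen if $x(a)=1$. Impose the following at $\tau$.

- $x(u,v)\le y(v)$ for each arc $(u,v)$ attached to $\tau$.
- $d_\tau(v)$ is the number of chosen arcs attached to $\tau$ that leave $v$, plus the sum of $d_{\tau'}(v)$ over the children $\tau'$ that contain $v$.
- $d_\tau(v)+y(v)=1$ if $\tau$ is the highest bag containing $v$.
- $\rho_\tau$ is congruent to the number of chosen arcs attached to $\tau$ plus the residues of the children. At the root, $\rho_\tau\equiv q$.

The solutions correspond to the assignments in (a). A *state* of $\tau$ is a choice of values, satisfying the constraints at $\tau$, for the variables in these constraints and for all $y(v)$ with $v\in\tau$. For fixed $\omega$, each bag has $O(L^2)$ states. The bags whose states involve a given variable form a subtree.

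Consider the linear system that asks for a probability distribution on the states of each bag, such that adjacent bags induce the same distribution on their common variables. Given a solution, draw the states from the root downwards, each conditioned on agreeing with its parent. This produces a random assignment with the prescribed distribution at each bag. So the system, with the map giving the expected value of $x$, is an extended formulation. Its only inequalities are the nonnegativity constraints, one for each state. This proves (a).

For (b), let $\rho_\tau$ be an integer between zero and the number of arcs attached to $\tau$ or below it, and replace the congruences by equations. Suppose that $h_1$ and $h_2$ arcs are attached in the subtrees of the children of $\tau$, with $h_i=0$ for a missing child. Then $\tau$ has $O((h_1+1)(h_2+1))$ states. Each pair of arcs contributes to $h_1h_2$ for at most one bag, and there are at most $2\omega n$ arcs. The total number of states is therefore $O(n^2)$. $\square$

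## 3. Graphs with no large comb and no large star forest

This section gives the positive part of Theorem 2.

**Theorem 7.** *For every $k\ge2$ there is a constant $c_k$ such that $\mu(G)\le c_k|V(G)|$ whenever $G$ contains neither $S_k$ nor a subdivision of $B_k$.*

Fix such a graph $G$, and put

$$b=k^{k+2},\qquad \beta=2k^2+(2k^2+1)(bk+1),\qquad L=\beta\cdot\beta!.$$

A *branch node* of a graph is a node of degree at least three.

**Lemma 8.** *There is a set $X$ of at most $k^2$ nodes such that $G'=G-X$ has maximum degree less than $k$, and each component of $G'$ has at most $b$ branch nodes.*

**Proof.** Take a maximal family of disjoint stars with $k$ leaves in $G$, and let $X$ be the set of their nodes. There are at most $k-1$ stars, so $|X|\le k^2$. By maximality, all degrees in $G'$ are less than $k$.

Suppose that a component of $G'$ has more than $b$ branch nodes. A ball of radius two in $G'$ has at most $k^2$ nodes. So we can greedily select more than $k^k$ branch nodes of this component at pairwise distance at least three. The edges incident to them form disjoint stars. Extend these stars to a spanning tree $T$ of the component. Then $T$ has more than $k^k$ branch nodes.

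Root $T$ at a leaf. At most $k^{i-1}$ nodes occur as the $i$th branch node on a path from the root. Hence some path from the root contains $k$ branch nodes. Each has a neighbor in $T$ outside the path, and these neighbors are distinct because $T$ is a tree. We obtain a subdivision of $B_k$, a contradiction. $\square$

For $Y\subseteq X$, let $\mathcal F_Y$ be the family of assignments of $\vec G$ whose set of tails meets $X$ exactly in $Y$. For $F,F'\in\mathcal F_Y$, let $\Gamma(F,F')$ be the graph on $F\triangle F'$ in which two arcs are adjacent when they are in conflict. It is bipartite, with sides $F\setminus F'$ and $F'\setminus F$. The *imbalance* of $K\subseteq F\triangle F'$ is $|K\cap F'|-|K\cap F|$.

**Lemma 9.** *The imbalance of each component of $\Gamma(F,F')$ is at most $\beta$.*

**Proof.** Let $a=(u,v)\in F\setminus F'$. There are two cases, and the same holds with $F$ and $F'$ exchanged.

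(i) Some arc of $F'$ leaves $u$. Then no arc of $F'$ enters $u$. Each neighbor of $a$ leaves $u$ or $v$, so $a$ has degree at most two.

(ii) No arc of $F'$ leaves $u$. Then each neighbor of $a$ enters $u$ or leaves $v$. The tails of these arcs are distinct neighbors of $u$ in $G$.

Let $K$ be a component. At most $2k^2$ of its arcs have their tail in $X$. These tails lie in $Y$, so these arcs fall under (i). Deleting them splits $K$ into at most $2k^2+1$ connected pieces.

Consider one piece, with sides $U\subseteq F$ and $U'\subseteq F'$. Adjacent arcs of the piece have tails that are equal or adjacent in $G'$. Hence all its tails lie in one component of $G'$. By (i) and (ii), an arc with tail $u$ has degree at most $\max\{2,\deg_{G'}(u)\}$ within the piece. The arcs of $U$ have distinct tails, so by Lemma 8 the piece has at most $2|U|+bk$ edges. Being connected, it has at least $|U|+|U'|-1$ edges. Thus its imbalance is at most $bk+1$.

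Adding over the pieces and the deleted arcs gives the bound $\beta$. $\square$

**Lemma 10.** *If $F,F'\in\mathcal F_Y$ and $|F'|\ge|F|+2L$, then there are $F_1,F_2\in\mathcal F_Y$ with*

$$|F_1|=|F|+L,\qquad |F_2|=|F'|-L,\qquad \chi^{F_1}+\chi^{F_2}=\chi^F+\chi^{F'}.$$

**Proof.** The positive imbalances of the components of $\Gamma(F,F')$ lie in $\{1,\dots,\beta\}$ and add up to at least $2L$. For each $j\in\{1,\dots,\beta\}$, group the components of imbalance $j$ into as many packets of $\beta!/j$ components as possible. The components left over in these groups have total imbalance less than $\beta\cdot\beta!=L$. So there are at least $\beta$ packets. The union $U$ of $\beta$ packets has imbalance $L$.

Put $F_1=F\triangle U$ and $F_2=F'\triangle U$. These are assignments because $U$ is a union of components; this is the usual exchange of stable sets [9]. The three equations hold by construction. By the last one, each node of $Y$ is a tail in both $F_1$ and $F_2$, and no node of $X\setminus Y$ is a tail in either. $\square$

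### 3.1. The proof of Theorem 7

Deleting the branch nodes from a component of $G'$ leaves paths and cycles. So $G$ has treewidth at most $\omega=k^2+b+2$. Fix $q$, and for $Y\subseteq X$ let

$$Q_Y=\mathrm{conv}\{\chi^F:F\in\mathcal F_Y,\ |F|\equiv q \!\!\pmod L\}.$$

This is a face of the polytope of Lemma 6(a). We claim that

$$\Big\{x\in Q_Y:\sum_a x(a)=q\Big\}=\mathrm{conv}\{\chi^F:F\in\mathcal F_Y,\ |F|=q\}. \tag{6}$$

The inclusion $\supseteq$ is clear. Let $x$ belong to the left side. Write it as a convex combination $\sum\lambda_F\chi^F$ of extreme points of $Q_Y$, with $\sum\lambda_F|F|^2$ minimum.

Suppose that some assignment of positive weight has size different from $q$. The mean size is $q$, so there are $F$ and $F'$ of positive weight with $|F|\le q-L$ and $|F'|\ge q+L$. Move a small weight $\delta>0$ from each of them to the assignments $F_1,F_2$ of Lemma 10. This preserves $x$ and changes the minimized sum by

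$$2\delta L\,(L+|F|-|F'|)<0.$$

This contradiction proves (6).

By Lemma 6(a), each polytope in (6) has extension complexity at most $c(\omega)L^2|V(G)|$. The polytope $M_q(\vec G)$ is the convex hull of at most $2^{k^2}$ of them, so (5) completes the proof. $\square$

## 4. Combs

The polytope $pMP(\vec B_k)$ is nonempty for $k\le p\le2k$. We show that quadratic size is needed except near the ends of this range.

**Theorem 11.** *There is an absolute constant $c>0$ such that, for $k\le p\le 2k$,*

$$\mathrm{xc}(pMP(\vec B_k))\ge c\,\min\{p-k,\,2k-p\}^2-1.$$

For $m\ge1$, let $e_0,\dots,e_m$ be the unit vectors of $\mathbb R^{m+1}$, and define

$$\Delta=\{t\in\mathbb Z_{\ge0}^3:t_1+t_2+t_3=m\},\qquad T_m=\mathrm{conv}\{(e_{t_1},e_{t_2},e_{t_3}):t\in\Delta\}.$$

The theorem rests on the following lemma. We have not optimized the constant.

**Lemma 12.** $\mathrm{xc}(T_m)\ge10^{-7}m^2-1$.

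We prove it in Section 4.1 and derive Theorem 11 in Section 4.2.

### 4.1. Proof of Lemma 12

We identify the extreme points of $T_m$ with the triples in $\Delta$. Every function of the form $g_1(t_1)+g_2(t_2)+g_3(t_3)$ is then the restriction of a linear function. A *line* is the set of triples in $\Delta$ with a prescribed value in one coordinate. Two distinct triples on a line differ in both of the other coordinates.

#### 4.1.1. A random valid inequality

Let $\langle\gamma\rangle$ be the number in $(0,1]$ congruent to $\gamma$ modulo 1. Choose $\theta,\alpha_1,\alpha_2$ independently and uniformly in $[0,1)$. Put $\alpha_3=-\alpha_1-\alpha_2-m\theta$ and

$$\xi_s(i)=\langle i\theta+\alpha_s\rangle,\qquad s=1,2,3,\quad i=0,\dots,m.$$

**Lemma 13.** *For $t\in\Delta$, the sum $\sum_s\xi_s(t_s)$ is a positive integer. The variables $\xi_s(i)$ are uniform on $(0,1]$ and pairwise independent.*

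**Proof.** The first assertion follows from the choice of $\alpha_3$. Given $\theta$, any two of $\alpha_1,\alpha_2,\alpha_3$ are independent and uniform modulo 1. Hence $\xi_s(i)$ and $\xi_{s'}(i')$ are independent for $s\ne s'$, and each $\xi_s(i)$ is uniform and independent of $\theta$.

For $i'\ne i$ we have $\xi_s(i')=\langle\xi_s(i)+(i'-i)\theta\rangle$. Here $(i'-i)\theta$ is uniform modulo 1 and independent of $\xi_s(i)$. So $\xi_s(i')$ is independent of $\xi_s(i)$. $\square$

Let $\varepsilon=1/24$ and $J=(0,\varepsilon)\cup(1-\varepsilon,1]$. Define $\psi$ on $(0,1]$ by

$$\psi(\gamma)=\begin{cases}0&\text{if }\gamma\in J,\\ 1&\text{if }\varepsilon\le\gamma<2\varepsilon,\\ \gamma-\frac13&\text{if }2\varepsilon\le\gamma\le1-\varepsilon.\end{cases}$$

**Lemma 14.** *Let $\gamma_1,\gamma_2,\gamma_3\in(0,1]$ have an integer sum, and put $\Psi=\sum_s\psi(\gamma_s)$. If none of them is in $J$, then $\Psi\ge0$. If exactly one or two are in $J$, then $\Psi\ge\frac14$.*

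**Proof.** We have $\psi\ge-\frac13$. So if some $\gamma_s$ lies in $[\varepsilon,2\varepsilon)$, then $\Psi\ge\frac13$. Assume now that every $\gamma_s$ outside $J$ lies in $[2\varepsilon,1-\varepsilon]$.

If none is in $J$, then $\Psi=\gamma_1+\gamma_2+\gamma_3-1\ge0$. If one or two are in $J$, then the sum of the others is at least $2\varepsilon$, and is at distance less than $2\varepsilon$ from an integer. That integer is positive, so this sum exceeds $1-2\varepsilon$. Hence $\Psi\ge1-2\varepsilon-\frac23=\frac14$. $\square$

Let the family $\eta=(\eta_s(i))$ be an independent copy of the family $\xi=(\xi_s(i))$. With $\mathbf 1[\cdot]$ denoting an indicator, define

$$\sigma(t)=\sum_{s=1}^3\Big(\psi(\xi_s(t_s))+\tfrac14\,\mathbf 1[\xi_s(t_s)\in J]\,\big(\eta_s(t_s)-\tfrac13\big)\Big). \tag{7}$$

**Definition 15.** A triple $t\in\Delta$ is

- *flat* if $\xi_s(t_s)\ge2\varepsilon$ for all $s$ and $\sum_s\xi_s(t_s)=1$;
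- *central* if $\xi_s(t_s)\in J$ for all $s$;
- *marked* if it is central, $\eta_s(t_s)\le\frac34$ for all $s$, and $\sum_s\eta_s(t_s)=2$.

The first two properties depend only on $\xi$.

**Lemma 16.** *The inequality $\sigma\ge0$ is valid for $T_m$, and it is tight at every flat triple. For a central triple $t$,*

$$\sigma(t)=\tfrac14\Big(\sum_s\eta_s(t_s)-1\Big). \tag{8}$$

*In particular, $\sigma$ is positive at every marked triple.*

**Proof.** Equation (8) follows from (7), and its right side is nonnegative by Lemma 13. If no $\xi_s(t_s)$ is in $J$, then $\sigma(t)\ge0$ by Lemma 14. If one or two are in $J$, the same lemma gives $\sigma(t)\ge\frac14-\frac2{12}>0$.

If $t$ is flat, then all three numbers $\xi_s(t_s)$ lie in $[2\varepsilon,1-4\varepsilon]$. Hence $\sigma(t)=\sum_s\xi_s(t_s)-1=0$. $\square$

#### 4.1.2. Sets with no tight triple

The family $\xi$ will deal with sets that are spread over many lines, and the family $\eta$ with the triples on a single line.

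**Lemma 17.** *Let $W\subseteq\Delta$ consist of $\nu\ge1$ triples, no two on a common line. The probability that $W$ has no flat triple is at most $4/\nu$.*

**Proof.** Put $\xi'_s(i)=\xi_s(i)+\mathbf 1[\xi_s(i)<2\varepsilon]$. This variable is uniform on $[2\varepsilon,1+2\varepsilon)$, so it has mean $\frac7{12}$ and variance $\frac1{12}$. For $t\in\Delta$, the sum $\sum_s\xi'_s(t_s)$ is a positive integer, and it equals 1 only if $t$ is flat. Hence, if $W$ has no flat triple, then

$$Z=\sum_{t\in W}\sum_{s=1}^3\xi'_s(t_s)\ge2\nu.$$

The $3\nu$ terms have distinct indices $(s,t_s)$, so they are pairwise independent. Thus $Z$ has mean $7\nu/4$ and variance $\nu/4$. Chebyshev's inequality gives

$$\Pr[Z\ge2\nu]\le\frac{\nu/4}{(\nu/4)^2}=\frac4\nu.\qquad\square$$

For $R\subseteq\Delta$, let $N(R)$ be the number of marked triples in $R$ if $\sigma>0$ on all of $R$. Otherwise let $N(R)=0$.

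**Lemma 18.** *For every fixed $R\subseteq\Delta$ we have $\mathbb E[N(R)]\le36$.*

**Proof.** Assume $R\ne\emptyset$. Let $W$ be a maximal subset of $R$ with no two triples on a common line, and let $\nu=|W|$. By maximality, the $3\nu$ lines through the triples of $W$ cover $R$.

Condition on $\xi$. If $W$ contains a flat triple, then $N(R)=0$ by Lemma 16. Otherwise consider one of the $3\nu$ lines. We treat a line $t_1=i$; the argument is the same for the other coordinates. Let $\Lambda$ be the set of central triples of $R$ on this line. This set is now fixed, and we may assume $\ell=|\Lambda|\ge1$.

Suppose that the line contributes to $N(R)$. Then $\Lambda$ contains a marked triple, so $\eta_1(i)\le\frac34$. If some $t\in\Lambda$ had $\eta_2(t_2)<\frac14$, then the positive integer $\sum_s\eta_s(t_s)$ would be less than 2. By (8) we would get $\sigma(t)=0$, and so $N(R)=0$. Therefore the line can contribute only when

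$$\sum_{t\in\Lambda}\mathbf 1\big[\eta_2(t_2)<\tfrac14\big]=0.$$

The triples of $\Lambda$ have distinct second coordinates, and $\eta$ is independent of $\xi$. By Lemma 13 this sum has mean $\ell/4$ and variance $3\ell/16$. By Chebyshev's inequality it vanishes with probability at most $3/\ell$. The line never contributes more than $\ell$, so its expected contribution is at most 3.

Thus $\mathbb E[N(R)\mid\xi]$ is zero if $W$ has a flat triple, and is at most $9\nu$ otherwise. Lemma 17 gives $\mathbb E[N(R)]\le(4/\nu)\cdot9\nu=36$. $\square$

#### 4.1.3. Remainder of the proof of Lemma 12

Fix $t\in\Delta$. If $\xi_1(t_1)\in(0,\varepsilon)$ and $\xi_2(t_2)\in(1-\varepsilon,1)$, then $\xi_3(t_3)\in J$, so $t$ is central. This event has probability $\varepsilon^2$. The conditions on $\eta$ in Definition 15 amount to

$$\eta_1(t_1)\le\tfrac34,\qquad\eta_2(t_2)\le\tfrac34,\qquad\eta_1(t_1)+\eta_2(t_2)\ge\tfrac54.$$

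They describe a triangle of area $1/32$. So $t$ is marked with probability at least $\varepsilon^2/32=1/18432$.

Let $r=\mathrm{xc}(T_m)$, and take the sets $R_0,\dots,R_r$ of Lemma 5(b). They do not depend on $\sigma$. By Lemma 16, in every outcome each marked triple is counted by some $N(R_l)$. Taking expectations and using Lemma 18, we obtain

$$\frac{|\Delta|}{18432}\le36(r+1).$$

Since $|\Delta|\ge m^2/2$, the lemma follows. $\square$

### 4.2. The proof of Theorem 11

We state the construction in a form that will also serve in Section 7.

**Lemma 19.** *Let $d,m\ge1$ and $h=3m+2$. Suppose that $D$ has distinct arcs $a_1,\dots,a_{2dh}$ and $f_1,\dots,f_h$, and that the pairs in conflict among them are exactly the pairs $\{a_i,a_{i+1}\}$ and $\{a_{2dj},f_j\}$. Then $T_m$ is an affine image of a face of $M_{(3d+1)m}(D)$.*

**Proof.** The $j$th *block* is the sequence $a_{2d(j-1)+1},\dots,a_{2dj},f_j$. Two arcs of a block are in conflict exactly when they are consecutive. Discard blocks $m+1$ and $2m+2$. This leaves three runs of $m$ consecutive blocks.

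Consider the face on which all arcs outside these runs have value zero, and $x(a)+x(a')=1$ for any two consecutive arcs of a remaining block. An assignment in this face takes one of two forms on block $j$:

- it contains the $d$ arcs $a_i$ with $i$ even, and we write $z_j=0$;
- it contains $f_j$ and the $d$ arcs $a_i$ with $i$ odd, and we write $z_j=1$.

Thus $z_j=x(f_j)$. The only conflicts between different blocks are the pairs $\{a_{2dj},a_{2dj+1}\}$. They require exactly that $z_j\ge z_{j+1}$ within each run.

So the $s$th run consists of some number $t_s$ of ones, followed by zeros. The assignment has $3dm+t_1+t_2+t_3$ arcs. Hence the extreme points of the face correspond to the triples $t\in\Delta$. For the first run,

$$e_{t_1}=(1-z_1,\ z_1-z_2,\ \dots,\ z_{m-1}-z_m,\ z_m).$$

The same formula for the other two runs completes the affine map. $\square$

Let $D^1_m$ be formed by the arcs

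$$a_i=(v_i,v_{i+1})\quad(1\le i\le2h),\qquad f_j=(w_{2j},v_{2j})\quad(1\le j\le h).$$

It is a subgraph of $\vec B_{6m+5}$, and it satisfies Lemma 19 with $d=1$.

Now put $q=2k-p$ and $\kappa=\min\{q,k-q\}$. By choosing $c$ small we may assume $\kappa\ge9$. Let $m=\lfloor(\kappa-5)/4\rfloor$. Then $m\ge\kappa/12$ and

$$0\le q-4m\le k-(6m+5).$$

In $\vec B_k$, fix to one $q-4m$ arcs $(w_i,v_i)$ with $i>6m+5$. Fix to zero all other arcs outside $D^1_m$. The resulting face of $M_q(\vec B_k)$ is a copy of $M_{4m}(D^1_m)$. By Lemmas 19 and 12, its extension complexity is at least $10^{-7}(\kappa/12)^2-1$. $\square$

## 5. Star forests

**Theorem 20.** *If $m\ge1$ and $k\ge8m+2$, then $\mu(S_k)\ge m\log_2(m!)$.*

We use $2m+1$ of the stars. In each we keep one arc from the middle node to a leaf, called its *exit arc*, and some arcs from other leaves to the middle node.

- There are $m$ stars of *type I*, indexed by $i=1,\dots,m$. Star $i$ has $7m+1$ entering arcs called *bound*, and $m$ further entering arcs $a_{i1},\dots,a_{im}$.
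- There are $m+1$ stars of *type II*, indexed by $j=0,\dots,m$. Star $j$ has $5m+j+1$ entering arcs, all called bound. Its exit arc is denoted by $f_j$.

Let $D$ be this subgraph of $\vec S_k$, and let $q=(2m+1)+13m$. Let $Q$ be the face of $M_q(D)$ on which $x(a)+x(f)=1$ whenever $a$ is a bound arc and $f$ is the exit arc of the same star. The numbers are chosen to select one star of each type, a device familiar from reductions to knapsack problems, see for instance [8].

For an assignment in $Q$, call a star *active* if its exit arc is not used.

**Lemma 21.** *The extreme points of $Q$ correspond to the pairs $(i,Z)$ with $1\le i\le m$ and $Z\subseteq\{1,\dots,m\}$. At $(i,Z)$, the active stars are star $i$ of type I and star $m-|Z|$ of type II, and $a_{il}$ is used exactly when $l\in Z$.*

**Proof.** An inactive star contributes only its exit arc. An active star of type I contributes $1+7m+|Z|$ arcs, where $Z$ is the set of indices $l$ with $a_{il}$ used. This set is arbitrary. If star $j$ of type II is active, it contributes $1+5m+j$ arcs.

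Let $n_1$ and $n_2$ be the numbers of active stars of the two types. The value of $q$ forces

$$7n_1+5n_2\le13\le8n_1+6n_2.$$

The only solution in nonnegative integers is $n_1=n_2=1$. The cardinality equation then becomes $|Z|+j=m$. $\square$

**Proof of Theorem 20.** Given permutations $\pi_1,\dots,\pi_m$ of $\{1,\dots,m\}$, consider the affine function

$$\sum_{i=1}^m\sum_{l=1}^m\pi_i(l)\,x(a_{il})-\sum_{j=0}^m\binom{m-j+1}{2}\big(1-x(f_j)\big).$$

Its value at $(i,Z)$ is

$$\sum_{l\in Z}\pi_i(l)-(1+2+\dots+|Z|).$$

This is nonnegative, and it is zero exactly when $\pi_i(Z)=\{1,\dots,|Z|\}$. So the function defines a nonempty face of $Q$, from which every $\pi_i$ can be recovered. Hence $Q$ has at least $(m!)^m$ nonempty faces. The result follows from Lemma 5(a) and Observation 4. $\square$

## 6. Proof of Theorem 2

**Necessity.** The comb $B_k$ has $n=2k$ nodes. Theorem 11 with $p=\lfloor3k/2\rfloor$, together with Lemma 6(b), gives $\mu(B_k)=\Theta(n^2)$. The star forest $S_k$ has $n=k(k+1)$ nodes. Theorem 20 with $m=\lfloor(k-2)/8\rfloor$ gives $\mu(S_k)=\Omega(n\log n)$. So there is no linear bound on $\mathcal G$ if (L1) or (L2) fails.

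**Sufficiency.** Suppose that $B_{k_1}$ and $S_{k_2}$ are not in $\mathcal G$, and let $k=\max\{k_1,k_2,2\}$. Since $\mathcal G$ is closed under topological minors, none of its members contains $S_k$ or a subdivision of $B_k$. Theorem 7 applies. $\square$

## 7. The directed case

Here we prove the three parts of Theorem 3.

### 7.1. One of $H_1$, $H_2$, $H_4$ is allowed

The graph $D^1_m$ of Section 4.2 has no directed cycle, and its in-degrees are at most two. So it contains none of $H_2,H_3,H_4$.

For the other two cases, let $h=3m+2$. Take a node $v_0$ and, for $1\le i\le2h$, nodes $u_i,v_i,w_i$ and arcs

$$a_{3i-2}=(u_i,v_{i-1}),\qquad a_{3i-1}=(u_i,v_i),\qquad a_{3i}=(v_i,w_i).$$

Two of these arcs are in conflict exactly when their indices are consecutive. We complete this graph in two ways.

- To obtain $D^2_m$, add a new node $u'_j$ and the arc $f_j=(u'_j,v_{2j})$ for $1\le j\le h$. There is no directed cycle and no directed path with three arcs. So $H_1$, $H_3$ and $H_4$ are absent.
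- To obtain $D^4_m$, add the arcs $f_j=(w_{2j},v_{2j})$ for $1\le j\le h$. There is no directed path on four distinct nodes, no node with four neighbors, and no triangle. So $H_1$, $H_2$ and $H_3$ are absent.

In both graphs, $f_j$ is in conflict only with $a_{6j}$. Hence Lemma 19 applies with $d=3$.

Each of $D^1_m,D^2_m,D^4_m$ has $n=\Theta(m)$ nodes, and its underlying graph is a tree. Its only possible cycles are directed cycles of length two, so (C2) holds. Lemmas 12, 19 and 6(b) give $\mu=\Theta(n^2)$.

### 7.2. Condition (C2) is dropped

We use a connection with matchings, in the spirit of [22]. Let $r$ be even, and let $E$ be the edge set of the complete graph $K_r$. Start from the nodes of $K_r$. For each $e=uv\in E$, add nodes $t_e,w_e$ and arcs $(u,t_e),(v,t_e),(t_e,w_e)$. The resulting graph $D$ has $n=r^2$ nodes. It has no directed cycle, no directed path with three arcs, and no in-degree above two. So it satisfies (C1).

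An assignment $F$ contains at most two of the arcs associated with $e$, and it contains two only if both enter $t_e$. The edges $e$ for which this happens form a matching. If $|F|=|E|+r/2$, this matching must be perfect. Conversely, every perfect matching arises from an assignment of this size, by using $(t_e,w_e)$ for each edge $e$ outside it.

Keeping one entering arc of each $t_e$ therefore projects $M_{|E|+r/2}(D)$ onto the perfect matching polytope of $K_r$. Rothvoß [21] proved that the latter has extension complexity $2^{\Omega(r)}$. Hence $\mu(D)=2^{\Omega(\sqrt n)}$.

### 7.3. The graph $H_3$ is allowed

Let $D$ satisfy (C2) and contain none of $H_1,H_2,H_4$. If it does not contain $H_3$ either, then $\mu(D)\le|V|+2|A|$ by [4, Theorem 2].

Otherwise $D$ has a directed triangle, which is a $g$-odd $Y$-cycle. By (C2), its three nodes meet every arc. So the underlying graph has no four disjoint edges, and it contains neither $S_4$ nor a subdivision of $B_4$. Theorem 7 and Observation 4 give $\mu(D)\le c_4|V|$. This completes the proof of Theorem 3. $\square$

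## 8. Concluding remarks

Paths and cycles, the connected undirected graphs covered by [4], are the connected graphs with no subdivision of the claw $K_{1,3}$. Theorem 2 determines which graphs can replace the claw when arbitrary formulations of linear size are allowed.

**Corollary 22.** *Let $H$ be a graph. The graphs $G$ with no subdivision of $H$ satisfy $\mu(G)=O(|V(G)|)$ if and only if every component of $H$ is a star with at most three edges, a single node included.*

**Proof.** For this class, (L1) says that some comb contains a subdivision of $H$, which forces $H$ to have maximum degree at most three. Condition (L2) says that some star forest contains a subdivision of $H$, which forces the components of $H$ to be stars. Conversely, a disjoint union of stars with at most three edges is a subgraph of both $B_k$ and $S_k$ for large $k$. $\square$

We have not determined the order of $\mu(S_k)$, which lies between $n\log n$ and $n^2$. Our lower bounds concern exact linear formulations, valid for all costs. We do not know whether the quadratic bound for combs extends to semidefinite formulations.
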